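# A Uniformly Superlinear Newton Method for Analytic Angle-Bounded Variational Inequalities on Compact Convex Sets, with a Strictly Monotone Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract** Taji showed that a globalized Newton method for strongly monotone variational inequalities converges quadratically over any closed convex set. We ask whether fast convergence survives without strong monotonicity. For a real analytic, strictly monotone and angle-bounded mapping, we give a Newton method that reaches accuracy $\varepsilon$ with $O(\log\log(1/\varepsilon))$ affine variational inequalities. The bound is uniform over all closed convex subsets of a fixed polytope, and no regularity is assumed at the solution. Computations that involve only the mapping are not counted. The same bound follows for minimizing any convex analytic function on $\Re^n$ over such sets by convex quadratic subproblems. We also show that angle-boundedness cannot be omitted. For one explicit strictly monotone cubic mapping on $\Re^4$, every deterministic method based on monotone affine subproblems converges at best linearly on some compact convex set.

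**Keywords:** Nonlinear programming, variational inequality, Newton's method, degenerate solution, angle-bounded mapping, lower bound

## 1. Introduction

Given a nonempty closed convex set $S\subset\Re^n$ and a mapping $F$, the problem $\mathrm{VIP}(F,S)$ asks for a point $x^*\in S$ with

$$\langle F(x^*),y-x^*\rangle\ge0\quad\text{for all } y\in S. \tag{1.1}$$

Newton's method replaces (1.1) by a sequence of problems $\mathrm{VIP}(M,S)$ with $M$ affine, which we call *subproblems*. A projection onto $S$ is a subproblem, and so is an evaluation of Fukushima's regularized gap function [7].

Taji, Fukushima and Ibaraki [14] globalized Newton's method for strongly monotone $F$. Taji [13] then proved that its quadratic rate requires neither a polyhedral $S$ nor strict complementarity. Thus the constraint set plays no role when $F$ is strongly monotone. To reach merely monotone problems, he suggested a combination with the proximal point algorithm.

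Without strong monotonicity, Newton's method is only linearly convergent even for $F(x)=x^3$. The known superlinear results assume semistability [1], a Lipschitz error bound [6], or a Hölder error bound with exponent sufficiently close to one [10]. Tensor methods tolerate more degeneracy, but their subproblems are not affine [4]. Deflation restores quadratic convergence at singular roots [9], but it needs equations that can be differentiated, and a general convex set provides none. The optimal dimension-free second-order bound for monotone problems is of order $\varepsilon^{-2/5}$ [8, 15].

In this paper, we ask whether a method based on affine subproblems can be superlinear for a degenerate $F$ and *every* convex set. The answer depends on the asymmetry of the Jacobian.

* Let $F$ be real analytic, strictly monotone and angle-bounded. The last condition holds for all gradients of smooth convex functions, for all smooth strongly monotone Lipschitz mappings, and for their sums. We construct a method with a bounded number of subproblems per iteration whose error after $k$ iterations is at most $C\exp(-\rho^k)$. The constants $C$ and $\rho>1$ are the same for all closed convex subsets $S$ of a fixed polytope (Theorem 3.1). If $F$ is analytic and angle-bounded on all of $\Re^n$, the corresponding bound for the gap needs no strict monotonicity (Corollary 3.1).
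* For the strictly monotone mapping $F(z,w)=(4|z|^2z,\ w-2z^2)$ on $\mathbb C^2=\Re^4$, no deterministic method that accesses $S$ through monotone affine subproblems is superlinear on all compact convex sets (Theorem 3.2).

Both results count subproblems and treat $F$ as known. To our knowledge, the first is new even for convex polynomial minimization.

The method rescales the problem by an ellipsoid adapted to $F$, and linearizes $F$ at the most degenerate point of that ellipsoid. The rescaling and its self-similar limits are modelled on the theory of convex functions of finite type [3, 12]. Searching for a degenerate point is related in spirit to deflation [9]. The lower bound uses a resisting oracle in the sense of [11].

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathbb B$ for the closed unit ball, and $DF$ for the Jacobian. We also put

$$d(x,y)=\langle F(x)-F(y),x-y\rangle .$$

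## 2. Preliminaries

This section states the assumptions, recalls some facts on subanalytic functions, and describes the algorithm.

**Definition 2.1** (cf. [2]) A differentiable monotone mapping $F$ is *angle-bounded* with constant $a\ge1$ if

$$\langle DF(x)u,v\rangle^2\le a^2\langle DF(x)u,u\rangle\langle DF(x)v,v\rangle\quad\text{for all }x,u,v. \tag{2.1}$$

Gradients of convex functions satisfy (2.1) with $a=1$. A mapping with Lipschitz constant $L$ and strong monotonicity modulus $\mu$ satisfies it with $a=L/\mu$. Under (2.1),

$$\langle DF(x)v,v\rangle=0\quad\text{implies}\quad DF(x)v=DF(x)^Tv=0. \tag{2.2}$$

**Assumption A** The mapping $F$ is real analytic, strictly monotone and angle-bounded with constant $a$ on an open convex set $\Omega$. The set $S$ is contained in a polytope $X\subset\Omega$.

Fix $\delta>0$ with $X_\delta=X+2\delta\mathbb B\subset\Omega$, and $L>0$ with $\|DF\|\le L$ on $X_\delta$. The letter $C$ denotes positive constants that depend only on $F,X,a,\delta,L$, and may change from line to line.

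Let $T$ be the normal cone mapping of $S$, so that (1.1) reads $0\in F(x^*)+T(x^*)$. Through Theorem 3.1, we use only that $T$ is maximal monotone with domain in $X$. A solution exists by Brouwer's theorem, applied to $x\mapsto(I+T)^{-1}(x-F(x))$ on $X$, and it is unique by strict monotonicity. If $x$ solves a subproblem $0\in M(x)+T(x)$, its *residual* $r=F(x)-M(x)$ satisfies $r\in F(x)+T(x)$.

We call globally subanalytic sets and functions *definable*. They include the semialgebraic ones and the restrictions of analytic functions to compact semialgebraic subsets of their domains. We use the following standard facts [5].

* **(D1)** Sets and functions given by first-order formulas in definable data are definable. This covers suprema and sets of minimizers. A definable family of nonempty sets has a definable selection.
* **(D2)** If $\varphi$ is definable on $X\times(0,1]$, there is an $N$ with the following property. For each $p\in X$, one can remove at most $N$ points from $(0,1]$ so that $\varphi(p,\cdot)$ is monotone on each remaining interval.
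* **(D3)** A definable function $\omega(s)$ that tends to $0$ as $s\downarrow0$ is $O(s^\gamma)$ for some $\gamma>0$.

The analytic function $d$ vanishes only on the diagonal. The Łojasiewicz inequality [5] therefore gives an integer $m\ge2$ with

$$\|x-y\|^m\le C\,d(x,y)\quad\text{for all }x,y\in X_\delta. \tag{2.3}$$

**Definition 2.2** For $x\in X$ and $0<t\le1$, a *frame* at $(x,t)$ is an $n\times n$ matrix $A$ that maximizes $\det A$ subject to

$$\|A\|\le\delta,\qquad\langle DF(x+Aw)Av,Av\rangle\le t\quad\text{for all }v,w\in\mathbb B. \tag{2.4}$$

The associated *scaled mapping* is $\Phi(w)=t^{-1}A^T(F(x+Aw)-F(x))$.

Frames exist and are nonsingular, because the feasible set is compact and contains $\min\{\delta,\sqrt{t/L}\}I$. The mapping $\Phi$ satisfies (2.1). Hence, for $w\in\mathbb B$,

$$\langle D\Phi(w)v,v\rangle\le\|v\|^2,\qquad\|D\Phi(w)v\|^2\le a^2\langle D\Phi(w)v,v\rangle,\qquad\|D\Phi(w)\|\le a. \tag{2.5}$$

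In particular $d(x+Aw,x)\le t\|w\|^2$ on $\mathbb B$, and (2.3) yields

$$\|A\|\le Ct^{1/m}. \tag{2.6}$$

Given a frame at $(x,t)$, we say that $(x,r)$ *passes the test at scale $t$* if

$$d(x+Aw,x)+\langle r,Aw\rangle\ge0\quad\text{whenever }\|w\|=1/2. \tag{2.7}$$

To define the Newton step, let $W$ be the mean value over $w\in\mathbb B$ of

$$(D\Phi(w)-D\Phi(0))^T(D\Phi(w)-D\Phi(0)).$$

Then $\|W\|\le4a^2$, and $\ker W$ consists of the vectors $v$ for which $D\Phi(\cdot)v$ is constant on $\mathbb B$. Let $c\in\mathbb B$ minimize

$$\psi(c)=\big\|D\Phi(c)\,(D\Phi(c)+W)^{-1}W\big\|. \tag{2.8}$$

The inverse exists by Lemma 3.2 below. With $z=x+Ac$, the *Newton model* at $(x,t)$ is

$$M(y)=F(z)+\big(DF(z)+tA^{-T}WA^{-1}\big)(y-z). \tag{2.9}$$

In the following algorithm, one frame is chosen arbitrarily for each pair $(x,t)$ that occurs, and is used whenever that pair is needed.

**SNEW**

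**Step 0** Choose $x\in X$. Let $G:=LI$, $j:=-1$ and $k:=0$.

**Step 1** Solve the subproblem with $M(y)=F(x)+a^2G(y-x)$. Replace $x$ by its solution and let $r$ be the residual. Repeat with the same $G$ until $(x,r)$ passes the test at scale $2^{-(j+1)}$. Then let $j:=j+1$ and $(x^k,r^k,j_k):=(x,r,j)$.

**Step 2** Solve the subproblem with the Newton model at $(x,2^{-j})$, obtaining $\bar x$ with residual $\bar r$. If $\bar r=0$, stop. Otherwise, as long as $(\bar x,\bar r)$ passes the test at scale $2^{-(j+1)}$, let $x:=\bar x$ and $j:=j+1$.

**Step 3** Let $A$ be the frame at $(x,2^{-j})$. Let $G:=2^{-j}(AA^T)^{-1}$ and $k:=k+1$, and go to Step 1.

Step 1 iterates the projection mapping that defines the regularized gap function with matrix $a^2G$. The frames, the tests and the minimization of (2.8) do not involve $S$.

## 3. Main Results

### 3.1. Convergence of SNEW

Assumption A is in force through Theorem 3.1. We begin by showing that the scaled mappings form a compact family of nondegenerate mappings.

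**Lemma 3.1** *Let $P:\Re^n\to\Re^n$ be analytic and angle-bounded. If $\langle P(y+v)-P(y),v\rangle=0$, then $DP(w)v=DP(w)^Tv=0$ for all $w$.*

**Proof.** The function $s\mapsto\langle DP(y+sv)v,v\rangle$ is analytic and nonnegative, and its integral over $[0,1]$ is zero. It therefore vanishes identically, and by (2.2), $P$ is constant on the line $y+\Re v$. Monotonicity gives $\langle P(w)-P(y),w-y-sv\rangle\ge0$ for all $s$, so $\langle P(w)-P(y),v\rangle=0$. Differentiation gives $DP(w)^Tv=0$, and (2.2) gives $DP(w)v=0$. $\square$

**Lemma 3.2** *(a) Let $\Phi_k$ be scaled mappings at $(x_k,t_k)$ with $t_k\to0$. A subsequence converges in $C^1$ on bounded sets to a strictly monotone, angle-bounded polynomial mapping $P$. Along it, the Taylor polynomials of $\Phi_k$ at $0$ of degree $m-1$ also converge to $P$.*

*(b) There is a $\kappa\in(0,1]$ such that every scaled mapping satisfies, for all $w\in\mathbb B$,*

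$$\langle\Phi(w+v)-\Phi(w),v\rangle\ge\kappa\quad\text{if }\|v\|=1/2, \tag{3.1}$$

$$\langle(D\Phi(w)+W)v,v\rangle\ge\kappa\|v\|^2\quad\text{for all }v. \tag{3.2}$$

**Proof.** (a) Let $A_k$ be the frames. By (2.6), any given ball lies in the domain of $\Phi_k$ for large $k$. The $m$th derivatives of $\Phi_k$ are bounded there by $C\|A_k\|^{m+1}/t_k\le Ct_k^{1/m}$. Thus the difference between $\Phi_k$ and its Taylor polynomial tends to zero in $C^1$ on bounded sets. These polynomials are bounded on $\mathbb B$ by (2.5), so a subsequence converges to a polynomial mapping $P$. The limit is monotone and satisfies (2.1) and (2.5).

Suppose that $P$ is not strictly monotone. By Lemma 3.1, there is a unit vector $u$ with $DP(\cdot)u=DP(\cdot)^Tu=0$. Put $R_0=\frac12(I-uu^T)$ and $R=R_0+2^nuu^T$, so that $\det R=2$. For $v,w\in\mathbb B$,

$$\langle DP(Rw)Rv,Rv\rangle=\langle DP(R_0w)R_0v,R_0v\rangle\le1/4 .$$

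Hence $A_kR$ satisfies (2.4) for large $k$. This contradicts the maximality of $\det A_k$.

(b) Every sequence of scaled mappings has a subsequence that converges in $C^1(2\mathbb B)$ to a strictly monotone mapping $P$. If $t_k\to0$, this is (a). Otherwise, take a subsequence along which $(x_k,t_k,A_k)$ converges and $\lim t_k>0$. The limit of $A_k$ is nonsingular because $\det A_k\ge\min\{\delta,\sqrt{t_k/L}\}^n$.

This compactness gives (3.1) at once. If (3.2) failed for every $\kappa$, we would obtain a limit $P$ and a unit vector $v$ such that $DP(\cdot)v$ is constant on $\mathbb B$ and $\langle DP(w)v,v\rangle=0$ at some $w\in\mathbb B$. Then $\langle DP(\cdot)v,v\rangle=0$ on $\mathbb B$, contrary to strict monotonicity. $\square$

From (3.1) we have $\kappa t\le L\|Av\|^2$ for $\|v\|=1/2$, and hence

$$\|A^{-1}\|\le Ct^{-1/2}. \tag{3.3}$$

The next lemma shows that the test locates the solution, and that small residuals pass it.

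**Lemma 3.3** *Let $A$ be a frame at $(x,t)$.*

*(a) If $r\in F(x)+T(x)$ and (2.7) holds, then $x^*\in x+\frac12A\mathbb B$ and $\|r\|\le C\sqrt t$.*

*(b) If $\|A^Tr\|\le2\kappa t$, then (2.7) holds.*

*(c) Let $A'$ be a frame at $(y,t')$, where $y\in X\cap(x+A\mathbb B)$ and $t'\le t$. Then $\|A^{-1}A'\|\le1/(2\kappa)$. Moreover, $(y,r)$ passes the test at scale $t'$ whenever $\|A^Tr\|\le4\kappa^2t'$.*

**Proof.** (a) Monotonicity of $T$ gives $\langle F(x^*)-F(x)+r,x^*-x\rangle\le0$. If $x^*\notin x+\frac12A\mathbb B$, the open segment from $x$ to $x^*$ contains a point $y=x+Aw$ with $\|w\|=1/2$. Strict monotonicity gives $\langle F(y)-F(x)+r,x^*-x\rangle<0$, which contradicts (2.7). Next, (2.7) gives $\langle r,Aw\rangle\ge-t/4$ for $\|w\|=1/2$. Thus $\|A^Tr\|\le t/2$, and (3.3) bounds $r$.

(b) This follows from (3.1).

(c) Let $A'u=Av$ with $\|u\|=1$. We may assume $\|v\|\ge1/2$. Monotonicity implies $d(y+sq,y)\ge s\,d(y+q,y)$ for $s\ge1$. Hence (3.1) gives

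$$t\ge t'\ge d(y+A'u,y)=d(y+Av,y)\ge2\|v\|\kappa t .$$

This proves the norm bound, and the last assertion follows from (b). $\square$

At most scales, the scaled mapping at the solution will be nearly unchanged when $t$ is halved. The following lemma describes the limit in that situation.

**Lemma 3.4** *Let $P$ be a strictly monotone, angle-bounded polynomial mapping on $\Re^n$ with $P(0)=0$. Suppose that $P(w)=2R^TP(Rw)$ for some matrix $R$ and all $w$. Let $V=\{v\mid DP(\cdot)v\text{ is constant}\}$. Then*

$$V+\ker DP(c)=\Re^n\quad\text{if and only if}\quad c\in V .$$

**Proof.** The function $q(w)=\langle P(w),w\rangle$ is positive for $w\ne0$. It satisfies $q(sw)\ge sq(w)$ for $s\ge1$, and $q(Rw)=q(w)/2$. Hence $R$ is nonsingular and $R^k\to0$. With $N=\sqrt2R$, we have

$$DP(w)=(N^k)^TDP(R^kw)N^k. \tag{3.4}$$

Let $K=\ker DP(0)$. By (3.4), $K$ is invariant under $N$. By (2.2), the form $\langle DP(0)v,v\rangle$ is positive definite on $\Re^n/K$, and $N$ acts there as an isometry.

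On $K$ we have $q(v)=O(\|v\|^3)$ near $0$. For $0\ne v\in K$, the identity $q(R^kv)=2^{-k}q(v)$ therefore shows that $\|N^kv\|$ grows at least like $2^{k/6}$. Thus the eigenvalues of $N$ on $K$ have modulus greater than one, while those on $\Re^n/K$ have modulus one. It follows that $K$ has an $N$-invariant complement $U$, and the powers of $N$ are bounded on $U$.

Fix $u\in U$ and $v,w\in\Re^n$. The polynomial $\pi(s)=\langle DP(w+su)v,v\rangle$ is nonnegative, and (3.4) gives

$$\pi(2^{k/2})=2^k\langle DP(R^kw+N^ku)R^kv,R^kv\rangle=o(2^k).$$

So $\pi$ has degree less than two and, being nonnegative, is constant. By (2.1), every entry of $DP(w+su)$ is then bounded in $s$, and hence constant in $s$.

By the symmetry of second derivatives, $DP$ is constant in a direction $u$ if and only if $u\in V$. Therefore $U\subset V$. Strict monotonicity gives $V\cap\ker DP(c)=\{0\}$ for every $c$. Thus $U=V$, and

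$$P(w+v)=P(w)+DP(0)v\quad\text{for all }w\text{ and all }v\in V. \tag{3.5}$$

Let $Z=\{c\mid V+\ker DP(c)=\Re^n\}$. A point $c$ lies in $Z$ exactly when $\operatorname{rank}DP(c)\le\dim V$, and in that case the range of $DP(c)$ is $DP(0)V$. The set $Z$ is algebraic and contains $0$. By (3.4) and (3.5), it is invariant under $R$ and under translations by $V$. In particular $V\subset Z$.

Suppose that $Z\ne V$. Then $Z\cap K$ contains some $c\ne0$, and with it the infinitely many points $R^kc$. An infinite real algebraic set contains a nonconstant smooth arc, say $c(s)\in Z\cap K$. The derivative of $P(c(s))$ lies in $DP(0)V$, so (3.5) gives $P(c(s))=P(c(0)+v(s))$ with $v(s)\in V$. Since $P$ is injective, $c(s)-c(0)\in V\cap K=\{0\}$. This is a contradiction. $\square$

For $p\in X$ and $0<t\le1$, define the worst scaled error of the Newton model at $p$ by

$$e(p,t)=\sup\ t^{-1}\|A^T(F(p)-M(p))\| .$$

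The supremum is over all $x\in X$, all frames $A$ at $(x,t)$ with $p\in x+A\mathbb B$, and all corresponding models (2.9). If $p=x+Aw$, the quantity under the supremum equals

$$\|\Phi(w)-\Phi(c)-(D\Phi(c)+W)(w-c)\|. \tag{3.6}$$

The function $e$ is bounded and does not depend on $S$. The next lemma shows that it is very small away from a bounded number of scales.

**Lemma 3.5** *There are $C,\gamma>0$ with the following property. For each $p\in X$, there is a set $E_p\subset[0,\infty)$ of at most $C$ points, containing $0$, such that*

$$e(p,2^{-j})\le C\,2^{-\gamma\operatorname{dist}(j,E_p)}\quad\text{for all }j\ge0. \tag{3.7}$$

**Proof.** The matrix $t^2W$ is an integral over the fixed ball $\mathbb B$ of an analytic function of $(x,A,w)$. It is therefore analytic in $(x,A)$ near $X\times\{\|A\|\le\delta\}$. By (D1), $e$ is definable, and there is a definable choice $A(p,t)$ of a frame at $(p,t)$. Let $\Theta_{p,t}$ be the Taylor polynomial at $0$, of degree $m-1$, of the corresponding scaled mapping. Its coefficients are definable. They are bounded by (2.5) and the bound on $m$th derivatives in the proof of Lemma 3.2.

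We first prove that

$$t_k\to0\ \text{ and }\ \Theta_{p_k,t_k}-\Theta_{p_k,t_k/2}\to0\quad\text{imply}\quad e(p_k,t_k)\to0. \tag{3.8}$$

We may pass to subsequences freely. By Lemma 3.2, the scaled mappings at $(p_k,t_k)$ and $(p_k,t_k/2)$ converge to a common limit $P$. By Lemma 3.3(c), $A(p_k,t_k)^{-1}A(p_k,t_k/2)$ converges to a matrix $R$. Then $P(w)=2R^TP(Rw)$.

Take any data $x_k,A_k,c_k$ allowed in the definition of $e(p_k,t_k)$, and write $p_k=x_k+A_kw_k$. We may assume that

$$\Phi_k\to Q,\quad W_k\to\bar W,\quad w_k\to\bar w,\quad c_k\to\bar c,\quad A_k^{-1}A(p_k,t_k)\to\Lambda,$$

again by Lemmas 3.2 and 3.3(c). Put $Q_0(w)=Q(\bar w+w)-Q(\bar w)$. Then $P(w)=\Lambda^TQ_0(\Lambda w)$, and $\Lambda$ is nonsingular because $P$ is injective. Hence $Q_0$ satisfies the hypotheses of Lemma 3.4 with the matrix $\Lambda R\Lambda^{-1}$, and its subspace $V$ is $\ker\bar W$.

If $J+\bar W$ is nonsingular, then

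$$J(J+\bar W)^{-1}\bar W=0\quad\text{if and only if}\quad\ker J+\ker\bar W=\Re^n .$$

Indeed, put $u=(J+\bar W)^{-1}\bar Wv$. If $Ju=0$, then $v-u\in\ker\bar W$. Conversely, if $v=u'+u''$ with $Ju'=0$ and $\bar Wu''=0$, then $u=u'$.

By (3.2), the functions $\psi_k$ of (2.8) converge uniformly on $\mathbb B$ to the corresponding function $\bar\psi$ for $Q$. By Lemma 3.4, $\bar\psi(c)=0$ if and only if $c-\bar w\in V$. Since $c_k$ minimizes $\psi_k$, we have $\bar\psi(\bar c)\le\bar\psi(\bar w)=0$. Thus $v=\bar w-\bar c\in V$, which gives $Q(\bar w)-Q(\bar c)=DQ(\bar c)v$ and $\bar Wv=0$. The quantity (3.6) therefore tends to zero, and (3.8) follows.

By (D2), the coefficients of $\Theta_{p,t}$ have total variation in $t$ bounded uniformly in $p$. Together with (3.8), this gives for each $\eta>0$ a number $N(\eta)$, independent of $p$ and $t$, such that

$$e(p,2^{-i}t)>\eta\quad\text{for at most }N(\eta)\text{ integers }i\ge0. \tag{3.9}$$

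For $0<s<1$, put

$$\omega(s)=\sup\{e(p,t)\mid p\in X,\ 0<t\le s,\ e(p,\cdot)\text{ is monotone on }(st,t/s)\}.$$

If such a pair has $e(p,t)>\eta$, then $e(p,\cdot)>\eta$ throughout $(st,t]$ or throughout $[t,t/s)$. By (3.9), this forces $\log_2(1/s)\le N(\eta)$. Hence $\omega(s)\to0$ as $s\downarrow0$. Since $\omega$ is bounded and definable, (D3) gives $\omega(s)\le Cs^\gamma$ on $(0,1)$.

Finally, apply (D2) to $e$. Let $E_p$ consist of $0$ and the numbers $-\log_2t$ for the removed points $t$. For $j\notin E_p$, take $s=2^{-\operatorname{dist}(j,E_p)}$ to obtain (3.7). For $j\in E_p$, it holds because $e$ is bounded. $\square$

We can now prove the first main result.

**Theorem 3.1** *Under Assumption A, there are constants $C$ and $\rho>1$, independent of $S$ and of the starting point, such that the following hold.*

*(a) Each iteration of SNEW solves at most $C$ subproblems, all strongly monotone.*

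*(b) Unless the method has stopped at $x^*$,*

$$\|x^k-x^*\|+\|r^k\|\le C\exp(-\rho^k)\quad\text{for all }k\ge0. \tag{3.10}$$

*Thus $O(\log\log(1/\varepsilon))$ subproblems give accuracy $\varepsilon$, uniformly in $S$.*

*(c) If $DF(x^*)$ is positive definite, then $x^k\to x^*$ R-quadratically.*

**Proof.** (a) Strong monotonicity follows from the positive definiteness of $G$ and from (3.2). The loop in Step 2 is finite by Lemma 3.3(a), and it solves no further subproblems. It remains to bound Step 1.

Let $k\ge1$. Let $x$, $t=2^{-j}$ and $A$ be the data on entering Step 1, and use the coordinates $y=x+Aw$. The solution $w^*$ satisfies $\|w^*\|\le1/2$ by Lemma 3.3(a). With $\tilde T(w)=t^{-1}A^T(F(x)+T(x+Aw))$, Step 1 reads

$$w_{i+1}=(I+a^{-2}\tilde T)^{-1}\big(w_i-a^{-2}\Phi(w_i)\big),\qquad w_0=0 .$$

Integrating the second inequality in (2.5) along segments shows that $a^{-2}\Phi$, and hence $I-a^{-2}\Phi$, is firmly nonexpansive on $\mathbb B$. The resolvent is also firmly nonexpansive. Adding the two defining inequalities gives

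$$\|w_{i+1}-w^*\|^2\le\|w_i-w^*\|^2-\tfrac12\|w_{i+1}-w_i\|^2 .$$

By induction, all $w_i$ lie in $\mathbb B$ and $\sum_i\|w_{i+1}-w_i\|^2\le1/2$. The residual of the step satisfies $\|A^Tr\|\le ta^2\|w_{i+1}-w_i\|$. By Lemma 3.3(c), the test at scale $t/2$ is passed once $a^2\|w_{i+1}-w_i\|\le2\kappa^2$. This happens within $1+a^4/(8\kappa^4)$ steps.

For $k=0$, apply the same argument on $X$ to $F/(a^2L)$. The squared step lengths sum to at most $2(\operatorname{diam}X)^2$, and each residual has norm at most $a^2L$ times the step length. By Lemma 3.3(b), the test at scale $1$ is passed once $\delta\|r\|\le2\kappa$. This again takes a bounded number of steps.

(b) Consider Step 2, with $x=x^k$, $t=2^{-j_k}$ and frame $A$. Write $x^*=x+Aw^*$ and $\bar x=x+A\bar w$, so that $\|w^*\|\le1/2$. Put

$$\eta=t^{-1}\|A^T(F(x^*)-M(x^*))\|\le e(x^*,t).$$

Monotonicity of $T$ gives $\langle M(\bar x)-F(x^*),\bar x-x^*\rangle\le0$. With (3.2), this yields $\|\bar w-w^*\|\le\eta/\kappa$. If $\eta\le\kappa/2$, then $\bar w\in\mathbb B$ and

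$$t^{-1}\|A^T\bar r\|\le\eta+(2a+4a^2)\|\bar w-w^*\|\le C\eta. \tag{3.11}$$

By Lemma 3.3(c), $(\bar x,\bar r)$ then passes the test at all scales between $C\eta t$ and $t$.

Put $\Delta(j)=\operatorname{dist}(j,E_{x^*})$. The next execution of Step 1 raises $j$ by one in any case, so Lemma 3.5 gives

$$j_{k+1}-j_k\ge\max\{1,\gamma\Delta(j_k)-C\}\ge\gamma'(1+\Delta(j_k)) \tag{3.12}$$

for a constant $\gamma'\in(0,1)$. This includes the case $\eta>\kappa/2$, in which $\Delta(j_k)$ is bounded by (3.7).

An interval $[0,\ell]$ splits into at most $2|E_{x^*}|$ pieces on which $\Delta$ has slope $1$ or $-1$, and $1\le1+\Delta\le1+\ell$ there. Within a piece of slope $1$, (3.12) multiplies $1+\Delta(j_k)$ by at least $1+\gamma'$ at each iteration. Within a piece of slope $-1$, the factor is at most $1-\gamma'$. Each piece therefore contains at most $C\log(2+\ell)$ of the numbers $j_k$.

It follows that $k\le C\log(2+j_k)$, that is, $j_k\ge\exp(k/C)-2$. Lemma 3.3(a) and (2.6) give $\|x^k-x^*\|+\|r^k\|\le C2^{-j_k/m}$, which proves (3.10).

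(c) Here the constants may depend on $x^*$. By (2.4), frames at points near $x^*$ satisfy $\|A\|=O(\sqrt t)$. The second derivatives of $\Phi$ on $\mathbb B$ are then $O(\sqrt t)$, so $\|W\|=O(t)$ and $\eta=O(\sqrt t)$. By (3.11) and (3.3), $\|\bar r\|=O(t)$. A frame $A'$ at $(\bar x,t')$ thus has $\|A'^T\bar r\|=O(t\sqrt{t'})$. By Lemma 3.3(b), the test is passed for all $t'$ above a constant multiple of $t^2$. Hence $j_{k+1}\ge2j_k-O(1)$, while $\|x^k-x^*\|=O(2^{-j_k/2})$. $\square$

For mappings on the whole space, strict monotonicity can be removed.

**Corollary 3.1** *Let $F:\Re^n\to\Re^n$ be real analytic and angle-bounded, and let $X$ be a polytope. For every nonempty closed convex $S\subset X$, a point $x\in S$ with*

$$\max_{y\in S}\langle F(x),x-y\rangle\le\varepsilon$$

*can be found with $O(\log\log(1/\varepsilon))$ monotone affine subproblems over $S$, uniformly in $S$. In particular, a convex analytic function on $\Re^n$, such as a convex polynomial, can be minimized over $S$ to accuracy $\varepsilon$ by minimizing that many convex quadratic functions over $S$.*

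**Proof.** Let $\Pi$ be the orthogonal projection onto $U=(\bigcap_x\ker DF(x))^\perp$. By (2.2), $F(x)=b+F_1(\Pi x)$ with a constant $b\in U^\perp$ and $F_1=\Pi F|_U$. If $U=\{0\}$, one subproblem suffices. Otherwise $F_1$ is analytic and angle-bounded, and it is strictly monotone by Lemma 3.1.

The function $\varphi(u)=\min\{\langle b,x\rangle\mid x\in S,\ \Pi x=u\}$ is closed, proper and convex, with domain in the polytope $\Pi X$. Apply SNEW in $U$ to $F_1$ and $T=\partial\varphi$. To solve $0\in M(u)+\partial\varphi(u)$, find a solution $x$ of $\mathrm{VIP}(b+M\circ\Pi,S)$ and take $u=\Pi x$. Its residual $r$ satisfies

$$\langle F(x),x-y\rangle\le\langle r,x-y\rangle\le\|r\|\operatorname{diam}X\quad\text{for all }y\in S .$$

The first assertion now follows from (3.10). If $F$ is a gradient, all the subproblems have symmetric matrices, and the gap bounds the error in the objective. $\square$

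### 3.2. A strictly monotone mapping with no superlinear method

Identify $\Re^4$ with $\mathbb C^2$, and let

$$F(z,w)=(4|z|^2z,\ w-2z^2). \tag{3.13}$$

For $v=(\zeta,\omega)$, direct differentiation gives

$$\langle DF(z,w)v,v\rangle=|\omega-2z\zeta|^2+8(\operatorname{Re}\bar z\zeta)^2. \tag{3.14}$$

If this vanishes along a segment with direction $v$, the second term forces $\zeta=0$, and the first then forces $\omega=0$. Hence $F$ is strictly monotone on $\Re^4$.

We will place the solution on the trigonometric moment curve. Put

$$p(s)=(e^{is},e^{2is}),\qquad u(s)=F(p(s))=(4e^{is},-e^{2is}).$$

Then

$$\langle u(s),p(s+s')-p(s)\rangle=g(s'),\qquad g(s')=-2(1-\cos s')^2=-\tfrac12s'^4+O(s'^6). \tag{3.15}$$

Call a function $\varphi$ *balanced* on an interval if $\varphi(s)\le2\varphi(s')$ for all $s,s'$ in it. A balanced function is nonnegative, and it remains balanced on subintervals.

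**Definition 3.1** A *state* consists of a finite nonempty set $Y\subset2\mathbb B$, a finite set $\mathcal L$ of affine functions, and an interval $[\sigma-h,\sigma+h]$ with $h>0$, subject to two conditions.

1. We have $\ell(y)\ge0$ for all $\ell\in\mathcal L$ and $y\in Y$.
2. The functions $s\mapsto\langle u(s),y-p(s)\rangle$ for $y\in Y$, and $s\mapsto\ell(p(s))$ for $\ell\in\mathcal L$, are balanced on the interval.

The set $Y$ will record points known to lie in $S$, and $\mathcal L$ the inequalities known to hold on $S$. The next lemma answers any subproblem while keeping a fixed fraction of the interval.

**Lemma 3.6** *There is a $\theta\in(0,1/2)$ with the following property. Given a state with $h\le\theta$ and a monotone affine mapping $M$, there is a point $y$ such that $Y\cup\{y\}$ and $\mathcal L\cup\{\langle M(y),\cdot-y\rangle\}$ form a state with a subinterval of half-length $\theta h$.*

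**Proof.** If $M\equiv0$, take any $y\in Y$. Assume now that $M\not\equiv0$.

The first four derivatives of $p$ are linearly independent. Let $A$ have the columns $h^ip^{(i)}(\sigma)/i!$ for $i=1,\dots,4$. For $|\tau|\le1$, put

$$\xi(\tau)=A^{-1}(p(\sigma+h\tau)-p(\sigma)),\qquad\nu(\tau)=2h^{-4}A^Tu(\sigma+h\tau).$$

By rotational symmetry, these curves do not depend on $\sigma$. By (3.15), the $i$th component of $\nu(\tau)$ is $2h^{i-4}g^{(i)}(-h\tau)/i!$. As $h\to0$, Taylor's formula shows that $\xi$ and $\nu$ converge in $C^1[-1,1]$ to

$$\xi_0(\tau)=(\tau,\tau^2,\tau^3,\tau^4),\qquad\nu_0(\tau)=(4\tau^3,-6\tau^2,4\tau,-1).$$

We express all points and affine functions in the coordinates $A^{-1}(\cdot-p(\sigma))$. Accordingly, we replace $M$ by a positive multiple of $A^TM(p(\sigma)+A\,\cdot)$, chosen so that its coefficient vector has norm one. It remains monotone.

The components of $\nu_0$ together with $\langle\nu_0,\xi_0\rangle=\tau^4$ are linearly independent functions. So are the components of $\xi_0$ together with $1$. Hence there is a $c_0>0$ such that, for small $h$, every point $y$ and every affine function $\ell$ satisfy

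$$\max_{|\tau|\le1}|\langle\nu(\tau),y-\xi(\tau)\rangle|\ge4c_0(1+\|y\|),\qquad\max_{|\tau|\le1}|\ell(\xi(\tau))|\ge4c_0\|\nabla\ell\| .$$

By balancedness and convexity, for all $|\tau|\le1$, $y\in\operatorname{conv}Y$ and $\ell\in\mathcal L$,

$$\langle\nu(\tau),y-\xi(\tau)\rangle\ge2c_0(1+\|y\|),\qquad\ell(\xi(\tau))\ge2c_0\|\nabla\ell\|. \tag{3.16}$$

Write $\hat v=v/\|v\|$. Let $B_\tau$ be the closed ball with radius $c_0$ and center $\xi(\tau)+c_0\hat\nu(\tau)$, and let $S_\tau=\operatorname{conv}(Y\cup B_\tau)$. By (3.16), every $\ell\in\mathcal L$ is nonnegative on $S_\tau$. In the original coordinates, $S_\tau\subset2\mathbb B$ for small $h$, since $\|p(\sigma)\|=\sqrt2$ and $\|A\|=O(h)$.

Let $y_\tau$ solve $\mathrm{VIP}(M,S_\tau)$, put $m_\tau=M(y_\tau)$, and define the nonnegative numbers

$$\alpha_\tau=\frac{\langle\nu(\tau),y_\tau-\xi(\tau)\rangle}{1+\|y_\tau\|},\qquad\beta_\tau=\langle\hat m_\tau,\xi(\tau)-y_\tau\rangle,$$

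with $\beta_\tau=1$ if $m_\tau=0$. When $m_\tau\ne0$, testing the variational inequality at $\xi(\tau)+c_0\hat\nu(\tau)-c_0\hat m_\tau\in B_\tau$ gives

$$\beta_\tau\ge\tfrac12c_0\|\hat m_\tau-\hat\nu(\tau)\|^2. \tag{3.17}$$

We claim that there is an absolute constant $c_1>0$ such that, if $h\le c_1$, then $\min\{\alpha_\tau,\beta_\tau\}\ge c_1$ for some $|\tau|\le1/2$.

Suppose not. Then there is a sequence of states and mappings with $h\to0$, with $\min\{\alpha_\tau,\beta_\tau\}\to0$ for every $|\tau|\le1/2$, and with $M\to M_0$. The limit $M_0$ is affine, monotone and nonzero. Fix $\tau$ and omit it from the notation.

Along any subsequence with $\beta\to0$, (3.17) gives $\hat m-\hat\nu\to0$. Since $\langle\hat\nu,y-\xi\rangle\le\langle\hat\nu-\hat m,y-\xi\rangle$, we obtain $\alpha\to0$ there. Hence $\alpha\to0$ along the whole sequence.

Write $y=(1-\lambda)b+\lambda y'$ with $b\in B_\tau$, $y'\in\operatorname{conv}Y$ and $\lambda\in[0,1]$. By the definition of $B_\tau$ and (3.16),

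$$\langle\nu,y-\xi\rangle\ge\frac{(1-\lambda)\|\nu\|}{2c_0}\|b-\xi\|^2+2c_0\lambda(1+\|y'\|),$$

while $1+\|y\|\le O(1)+\lambda(1+\|y'\|)$. Thus $\alpha\to0$ forces $\lambda(1+\|y'\|)\to0$ and $b-\xi\to0$. Consequently $y\to\xi_0(\tau)$. For the terms with $m\ne0$, we then have $\beta\le\|\xi-y\|\to0$, and so $\hat m-\hat\nu\to0$. It follows that $M_0(\xi_0(\tau))$ is a multiple of $\nu_0(\tau)$.

This holds for every $|\tau|\le1/2$. The components of $M_0(\xi_0(\tau))$ are polynomials of degree at most four. The last component shows that the multiplier is a polynomial in $\tau$, and the first shows that it has the form $b_0+b_1\tau$. Therefore

$$M_0(y)=b_0(4y_3,-6y_2,4y_1,-1)+b_1(4y_4,-6y_3,4y_2,-y_1).$$

The quadratic form of its linear part is

$$b_0(8y_1y_3-6y_2^2)+b_1(3y_1y_4-2y_2y_3).$$

This form has no $y_1^2$ term, so it is nonnegative only if $b_0=b_1=0$. This contradicts $M_0\ne0$ and proves the claim.

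Take $\tau$ as in the claim and let $y=y_\tau$. The first condition of Definition 3.1 holds for the enlarged sets, because $y\in S_\tau$ solves $\mathrm{VIP}(M,S_\tau)$. The two new functions are

$$\tau'\mapsto\langle\nu(\tau'),y-\xi(\tau')\rangle\quad\text{and}\quad\tau'\mapsto\langle m_\tau,\xi(\tau')-y\rangle .$$

Their values at $\tau$ are at least $c_1(1+\|y\|)$ and $c_1\|m_\tau\|$. Their Lipschitz constants are at most $c_2(1+\|y\|)$ and $c_2\|m_\tau\|$, for an absolute constant $c_2$. Both are therefore balanced on $[\tau-\theta,\tau+\theta]$ if $c_2\theta\le c_1/3$. Any sufficiently small $\theta$ now has the required property. $\square$

By a *deterministic affine method* we mean any rule of the following kind. It knows $F$ and a starting point in $S$. In round $k$, it uses the earlier answers to choose a monotone affine mapping $M_k$, receives a solution $y^k$ of $\mathrm{VIP}(M_k,S)$, and then names an arbitrary point $x^k$. If a subproblem has several solutions, any of them may be returned.

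**Theorem 3.2** *Let $F$ be the mapping (3.13). There is a $\lambda\in(0,1)$ with the following property. For every deterministic affine method started at $(1,0)$, there are a compact convex set $S\subset2\mathbb B$ containing $(1,0)$ and correct answers $y^k$ such that the solution $x^*$ of $\mathrm{VIP}(F,S)$ satisfies*

$$\|x^k-x^*\|\ge\lambda^k\quad\text{for all }k\ge1 .$$

**Proof.** Start with $Y=\{(1,0)\}$, $\mathcal L=\emptyset$ and the interval $[-h_0,h_0]$. Choose $h_0\le\theta$ so small that $4\cos s-3$ is balanced on this interval. This is a state.

In round $k$, answer with the point $y^k$ of Lemma 3.6 and update the state. Let $h'$ be the new half-length. The two outer thirds of the new interval are $2h'/3$ apart, and $\|p(s)-p(s')\|\ge|s-s'|/2$ for $|s-s'|\le1$. Hence the image under $p$ of one of these thirds is at distance at least $h'/6$ from the point $x^k$ named by the method. Keep that third. Its half-length is $h_k=h'/3=h_0(\theta/3)^k$.

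Let $s^*$ be the common point of the nested intervals. Let $S$ be the closed convex hull of $(1,0)$, all the points $y^k$, and $p(s^*)$. By Definition 3.1, each function $\langle M_k(y^k),\cdot-y^k\rangle$ is nonnegative at all these points, and hence on $S$. So $y^k$ solves $\mathrm{VIP}(M_k,S)$ for every $k$.

In the same way, $\langle u(s^*),\cdot-p(s^*)\rangle$ is nonnegative on $S$. Thus $x^*=p(s^*)$ is the unique solution of $\mathrm{VIP}(F,S)$. By construction $\|x^k-x^*\|\ge h_k/2$, and the theorem holds with $\lambda=h_0\theta/6$. $\square$

**Remark 3.1** If the construction is stopped after $k$ rounds, $S$ is a polytope with at most $k+2$ vertices. Hence, for the mapping (3.13), a bound that is uniform over polytopes in $2\mathbb B$ also requires $\Omega(\log(1/\varepsilon))$ subproblems. $\square$

**Remark 3.2** Replace the coefficient $4$ in (3.13) by $4+\epsilon$ with $\epsilon>0$. The form (3.14) then increases by at least $\epsilon|z|^2|\zeta|^2$, so it dominates a positive multiple of $(|z||\zeta|+|\omega|)^2$. Also, $|\langle DF\,v,v'\rangle|$ is at most a constant times $(|z||\zeta|+|\omega|)(|z||\zeta'|+|\omega'|)$. The perturbed mapping is therefore strictly monotone and angle-bounded, although it is not strongly monotone. By Theorem 3.1, $O(\log\log(1/\varepsilon))$ subproblems suffice for each $\epsilon>0$, while $\Omega(\log(1/\varepsilon))$ are necessary for $\epsilon=0$. $\square$

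## 4. Concluding Remarks

We have shown that, for analytic mappings, fast convergence over arbitrary compact convex sets extends from strongly monotone problems to strictly monotone angle-bounded ones, with a global bound that does not depend on the set. It does not extend to all strictly monotone problems. In particular, the proximal point scheme suggested in [13] cannot be superlinear in the number of subproblems on every monotone problem, whatever deterministic rule selects its parameters. Its linearized problems and its evaluations of the regularized gap function are all covered by Theorem 3.2.

Theorem 3.1 concerns the number of subproblems, and we make no claim about arithmetic cost. The frames, the tests and the expansion point require nonconvex computations with $F$. For polynomial $F$, these are semialgebraic problems whose degrees and numbers of variables do not depend on $S$ or $\varepsilon$, but they may be expensive in high dimension. The constants $C$ and $\rho$ come from compactness arguments and are not explicit. A practical version of SNEW would need cheaper rules for these choices.

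Two further questions are left open. One is the best rate for analytic angle-bounded mappings that are not strictly monotone and are defined only on a proper convex domain, such as the gradient of $x_1^2/x_2$ on $\{x_2>0\}$. The other is whether Theorem 3.2 holds for randomized methods.
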